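# The Optimal Rate for Evaluating Small Permutation p-Values of a Multiple Correlation Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The determinant-based multiple correlation coefficient of Yang, Zhou, Xu and Beyer (2025) singles out no dependent variable, and its permutation test shuffles each variable separately. Plain Monte Carlo needs about $1/P$ resamples to evaluate a p-value $P$, and the accelerated schemes in use have no worst-case guarantee. We ask what the evaluation must cost. Write $L=\log(1/P)$, and fix the number of variables and the relative error. We construct an estimator which (a) is unbiased and accurate for every data set, (b) runs in time $P^{-\eta}$ times a polynomial in the input length, for any $\eta>0$, (c) runs in time $\exp\{O(L/\log L+\log^2n)\}$ on $n$ observations that are integers of polynomial size, and (d) has the best possible order $L/\log L$ in the exponent for three or more variables, under the randomized exponential time hypothesis. The analysis rests on an information inequality for arbitrary sets of permutations.

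## 1 Introduction

Yang et al. (2025) measure the linear dependence among $p$ variables by $\psi=\{1-(\det\mathbf V)^{2/p}\}^{1/2}$, where $\mathbf V$ is the correlation matrix. When their moment conditions are in doubt, they test independence by permuting the columns of the data separately. Small p-values are then expensive, and they reduce the expense with a stochastic approximation Monte Carlo algorithm, supported by simulations at levels down to $10^{-5}$. This raises the question studied here: how far below $1/P$ can the cost be brought if the answer has to be accurate for every data set?

The evaluation of small permutation p-values has a long history. For two-sample sums, Pagano and Tritchler (1983) gave a pseudo-polynomial exact method, and the knapsack counting algorithms of Gopalan et al. (2011) give relative-error guarantees. Zhou and Wright (2015), Segal et al. (2018) and He et al. (2019) developed approximations for trend and two-sample statistics. Yu et al. (2011), building on Liang et al. (2007), and Golikov et al. (2026) use Markov chains that are driven into the tail. For the determinant itself, Zhao (2026) proved Berry–Esseen bounds, which concern absolute error under normality. With three or more permuted columns, the only worst-case guarantees we know are plain Monte Carlo and dynamic programming over subsets in the manner of Held and Karp (1962), which is exponential in $n$.

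We show that the cost is governed by $\exp(L/\log L)$, where $L=\log(1/P)$. Thus no positive power of $1/P$ is needed, but polynomial time is out of reach once $p\ge3$. For instance, a p-value of size $e^{-cn}$ can be evaluated in time $\exp\{O(n/\log n)\}$, whereas both earlier guarantees are exponential. The upper bound covers every test based on the sample correlation matrix. The lower bound covers every coefficient that, like $\psi$, equals 1 exactly under linear dependence.

Several ingredients come from earlier work. Recursion over splits is due to Gurevich and Shelah (1987), and Chen et al. (2009) used random splits. Averaging over all recombinations of independent draws gives the product-form estimators studied by Kuntz et al. (2022). We truncate likelihood ratios as in Chatterjee and Diaconis (2018), and reveal a permutation one entry at a time as in Radhakrishnan (1997). The main new step is Proposition 1, a pointwise relative of Shearer's inequality (Chung et al., 1986). The lower bound uses matching gadgets of the kind found in Garey and Johnson (1979), with a planted solution as in Ueda and Nagao (1996).

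Section 2 presents the estimator and the theorems, Section 3 gives examples, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Evaluation of Small Permutation p-Values

Subsection 2.1 reviews the test and Subsection 2.2 describes the estimator. Its accuracy and cost are stated in Subsection 2.3, and the matching lower bound in Subsection 2.4.

### 2.1 Review of the permutation test

Let $\mathbf x$ be an $n\times p$ matrix with $n>p\ge2$ and nonconstant columns. Its entries are integers of absolute value at most $B$, where $B\ge2$. Rational data take this form after rescaling. Let $\hat{\mathbf V}$ be the sample correlation matrix and $\hat\psi=\{1-(\det\hat{\mathbf V})^{2/p}\}^{1/2}$.

**Definition 1.** An *arrangement* is a tuple $\pi=(\pi_2,\dots,\pi_p)$ of permutations of $\{1,\dots,n\}$. The matrix $\mathbf x^\pi$ is obtained by moving the $i$th entry of column $j$ to row $\pi_j(i)$, for $j\ge2$. Let $U$ be the uniform law on arrangements. The permutation p-value is $P=U(\mathcal E)$, where
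$$\mathcal E=\{\pi:\hat\psi(\mathbf x^\pi)\ge\hat\psi(\mathbf x)\}.\tag{1}$$

Permuting the first column as well would not change the law of the multiset of rows. Column means and variances do not depend on $\pi$, so $\hat{\mathbf V}$ is determined by
$$T(\pi)=\Big(\sum_{a=1}^n x^\pi_{aj}x^\pi_{aj'}\Big)_{j<j'}\in\mathbb Z^d,\qquad d=p(p-1)/2.$$
Yang et al. use the two-sided statistic $|Z|$, where $Z=\{\log(1-\hat\psi^2)-\delta_0\}/\sigma_0$. Here $\delta_0$ and $\sigma_0$ depend only on $(n,p)$, and $\delta_0\to0$ as $n\to\infty$ for fixed $p$. The corresponding event is also determined by $T$.

### 2.2 The proposed estimator

Let $k=2^h$. Give the rows independent uniform labels in $\{0,1\}^h$. For a binary word $v$ of length $|v|\le h$, let $A_v$ be the set of rows whose label begins with $v$. Words of length $h$ are called *leaves*.

**Algorithm 1.** The inputs are repetition numbers $N_0,\dots,N_h$. The procedure $\mathrm{Table}(v,J)$ receives sets $J=(J_2,\dots,J_p)$, where $J_j$ consists of $|A_v|$ entries of column $j$. It returns the average of $N_{|v|}$ independent repetitions of the following step.

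(i) If $v$ is a leaf, place each $J_j$ in the rows $A_v$ by an independent uniform bijection. Return the point mass at the contribution of these rows to $T$.

(ii) Otherwise, split each $J_j$ independently and uniformly into sets $J_j^0,J_j^1$ of sizes $|A_{v0}|,|A_{v1}|$. Return the convolution of $\mathrm{Table}(v0,J^0)$ and $\mathrm{Table}(v1,J^1)$, computed with fresh randomness.

Call the procedure on the empty word with all entries. The estimate $\hat P$ is the mass that the resulting law gives to the values of $T$ belonging to $\mathcal E$.

Given $L$ with $k\le\log L$, and a tolerance $\delta$, we take $N_j=\lceil8\delta^{-2}e^{b_j}\rceil$, where
$$b_j=C_1\Big\{\frac{j+1}{2^j}\,\frac L{\log L}+kL^{3/4}+\log n\Big\}\quad(j<h),\qquad b_h=C_1\Big(\frac Lk+k\log n\Big).\tag{2}$$
The constant $C_1$ is supplied by Proposition 1.

**Remark 1.** The estimate averages over all ways of selecting one repetition at each word. The number of such selections is a product over the whole binary tree. Because convolution recombines the selections implicitly, the running time involves only a product along one branch.

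### 2.3 Theoretical results

Fix the labels. An arrangement determines a split at every word that is not a leaf, and a placement at every leaf. Call a set $I$ of words *closed* if it contains all prefixes of its members. Write $S_I(\pi)$ for the splits and placements at the words in $I$.

**Proposition 1.** Fix $p\ge2$ and $\delta\in(0,1)$. There are constants $C_1,L_0$ with the following property. Let $L\ge L_0$ and $2\le k\le\log L$, and let $\mathcal E$ be any set of arrangements with $P=U(\mathcal E)\ge e^{-L}$. Draw $\pi$ uniformly from $\mathcal E$, independently of the labels. With probability at least $1-\delta$, every nonempty closed set $I$ satisfies
$$U\{\mathcal E\mid S_I=S_I(\pi)\}\le P\exp\Big(\sum_{v\in I}b_{|v|}\Big).\tag{3}$$

An event of probability $e^{-L}$ carries $L$ units of information. Apart from the smaller terms in (2), a random halving of the rows exposes only $O(L/\log L)$ of them, and each leaf exposes $O(L/k)$. No structure of $\mathcal E$ is required.

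**Theorem 1.** Fix $p\ge2$ and $\epsilon\in(0,1)$, and put $\delta=\epsilon/3$. Let $\mathcal E$ be any event determined by $T$, and count a membership test as one operation. For $L\ge L_0$ and $2\le k\le\log L$, the estimate $\hat P$ is unbiased, and
$$E|\hat P-P|\le\epsilon P\qquad\text{whenever }P\ge e^{-L}.$$
It is computed in time at most $B^Cn^{Ck}e^{CL/k}$, where $C$ depends only on $p$ and $\epsilon$.

Every nonempty event has $P\ge n^{-pn}$, so we may assume $\log L=O(\log n)$. The largest admissible $k$ then gives the running time
$$B^{O(1)}\exp\{O(L/\log L+\log^2n)\}.\tag{4}$$

**Remark 2.** No advance knowledge of $P$ is needed. Run the algorithm with $L=L_0,2L_0,4L_0,\dots$, and stop when $\hat P\ge e^{-L/2}$. A run with $P<e^{-L}$ stops with probability at most $e^{-L/2}$, by unbiasedness. Let $L_1$ be the first value with $P\ge e^{-L_1}$, and take $\epsilon\le1/4$. With probability at least $1-3\sqrt\epsilon$, the runs at $L_1,2L_1,4L_1$ all have relative error at most $\sqrt\epsilon$, and then one of them stops. Thus (4) holds with $L=O\{1+\log(1/P)\}$, except with a probability that can be made arbitrarily small.

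For the coefficient $\hat\psi$ itself, convexity allows data of arbitrary precision.

**Theorem 2.** Fix $p\ge2$ and $\epsilon,\eta\in(0,1)$, and let $\mathcal E$ be the event (1). Given $L$, an unbiased estimate $\tilde P$ can be computed in time $e^{\eta L}(n\log B)^{O(1)}$ such that $E|\tilde P-P|\le\epsilon P$ whenever $P\ge e^{-L}$.

### 2.4 A matching lower bound

The randomized exponential time hypothesis states that no bounded-error randomized algorithm decides 3-SAT with $N$ variables in time $2^{o(N)}$. By the sparsification lemma of Impagliazzo et al. (2001), $N$ may be replaced by the total number of literal occurrences.

**Theorem 3.** Fix $p\ge3$ and $\gamma\in(0,1]$. There are constants $c,C>0$ such that the following holds for the class of data with
$$B\le n^C,\qquad\hat\psi<1,\qquad P\ge\exp(-Cn^\gamma\log n).$$
Approximating $P$ within a factor $\exp(cn^\gamma)$ is NP-hard. Under the randomized exponential time hypothesis, no algorithm does so with success probability $2/3$ in time $\exp\{o(n^\gamma)\}$.

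The same holds for the p-value of $|Z|$. If the condition $\hat\psi<1$ is dropped, it holds for every statistic of $\hat{\mathbf V}$ that attains its maximum exactly at the singular matrices.

On this class (4) is $\exp\{O(n^\gamma)\}$, so the two bounds meet for every $\gamma$. In particular, under the hypothesis, $L/\log L$ in (4) cannot be replaced by any function of smaller order.

## 3 Examples

The table compares the costs for fixed $p$ and $\epsilon$, with $B\le n^{O(1)}$. The first line uses $k\asymp\sqrt a$, and the others use (4). Dynamic programming over subsets takes time exponential in $n$ in all four cases.

| $P$ | Resamples for plain Monte Carlo | Time for Algorithm 1 |
|---|---|---|
| $n^{-a}$, fixed $a\ge1$ | $n^a$ | $n^{O(\sqrt a)}$ |
| $\exp(-n^\gamma)$ | $\exp(n^\gamma)$ | $\exp\{O(n^\gamma/\log n)\}$ |
| $e^{-cn}$ | $e^{cn}$ | $\exp\{O(n/\log n)\}$ |
| $\exp(-cn^\gamma\log n)$ | $\exp(cn^\gamma\log n)$ | $\exp\{O(n^\gamma)\}$ |

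The order $L/\log L$ in Proposition 1 is sharp without any complexity assumption. If $\mathcal E$ is a single arrangement, then $L=(p-1)\log n!$. The first split multiplies its probability by $\binom n{|A_0|}^{p-1}$, which is typically $\exp\{\Theta(L/\log L)\}$.

## 4 Concluding Remarks

For each fixed $p\ge3$, and under the stated hypothesis, the worst-case cost of a small permutation p-value of $\hat\psi$ has exponent of order $L/\log L$, up to the additive term $\log^2n$. Theorem 1 uses only that $T$ is a sum of bounded integer vectors over the rows, so it also applies to rank correlations of Spearman's type.

Some issues remain. The constants are large and depend on $p$ and $\epsilon$. We report no simulations and make no claim of practical speed. The exact rate (4) is proved with polynomial dependence on $B$, while Theorem 2 gives a weaker rate with polynomial dependence on $\log B$. The lower bound needs three columns and concerns constructed data. It would be useful to know which natural data models admit polynomial time, and what happens when $p$ grows with $n$.

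## Supplementary Material

### S1 Proof of Proposition 1

Constants $C$ depend only on $p$ and $\delta$, and $L_0\ge e^8$ is sufficiently large. Let $\nu$ be the uniform law on $\mathcal E$.

Reveal $\pi$ one entry at a time, column by column. At step $t$ an entry is sent to row $a_t$. Let $r_t$ be the number of rows still free in the current column, and $U_t$ the uniform law on them. Let $\nu_t$ be the conditional law of $a_t$ under $\nu$, given the earlier steps.

Put $\Phi(y)=y\log y-y+1\ge0$. For a set $A$ of rows, define
$$F_t(A)=U_t(A)\,\Phi\{\nu_t(A)/U_t(A)\},\qquad F(A)=\sum_tF_t(A),$$
with $F_t(A)=0$ if $U_t(A)=0$. Then $D_t=\sum_aF_t(\{a\})$ is the Kullback–Leibler divergence of $\nu_t$ from $U_t$. The chain rule gives
$$E\sum_tD_t=\log(1/P)\le L.\tag{S1}$$

*Step 1: reduction to $F$.* Fix the labels and a nonempty closed set $I$. Let $\mathcal A_I$ be the partition of the rows whose blocks are

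- the singletons in $A_v$, for each leaf $v\in I$;
- the sets $A_u$, for each word $u\notin I$ whose parent is in $I$.

Let $\beta_t$ be the block containing $a_t$. Knowing $S_I(\pi)$ is the same as knowing the sequence $(\beta_t)$. Write $\nu(S_I)$ and $U(S_I)$ for the probabilities of its realized value. By Bayes' rule, the left side of (3) is $P\,\nu(S_I)/U(S_I)$.

Since $U_t(\beta_t)$ depends on the past only through the earlier blocks, $U(S_I)=\prod_tU_t(\beta_t)$. Moreover,
$$E\,\frac{\nu(S_I)}{\prod_t\nu_t(\beta_t)}=\sum_{z}\nu(S_I=z)\sum_{\pi\in\mathcal E:\,S_I(\pi)=z}\ \prod_t\nu_t(a_t\mid\beta_t)\le1.\tag{S2}$$
Indeed, each inner sum is at most 1, as one sees by summing over the $a_t$ from last to first.

Put $Y_t=\nu_t(\beta_t)/U_t(\beta_t)\le n$ and $s=1/\log n\le1$. For $0\le y\le n$,
$$y^{1+s}\le1+(1+s)(y-1)+6s\Phi(y).$$
The two sides agree to first order at $y=1$, and their second derivatives satisfy $s(1+s)y^{s-1}\le2es/y\le6s/y$. Consequently,
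$$E(Y_t^s\mid\text{past})=\sum_{A\in\mathcal A_I}U_t(A)\Big\{\frac{\nu_t(A)}{U_t(A)}\Big\}^{1+s}\le\exp\Big\{6s\sum_{A\in\mathcal A_I}F_t(A)\Big\}.$$
Thus $\prod_tY_t^s\exp\{-6s\sum_{A\in\mathcal A_I}F(A)\}$ has mean at most 1.

Apply Markov's inequality to this variable and to (S2), each at level $\delta8^{-|I|}/4$. There are at most $4^m$ closed sets of size $m$, by the Catalan bound. Hence, with probability at least $1-\delta/2$, all $I$ satisfy
$$\log\frac{\nu(S_I)}{U(S_I)}\le6\sum_{A\in\mathcal A_I}F(A)+C|I|\log n.\tag{S3}$$

Below we use five further events, each failing with probability at most $\delta/10$. The first is $\sum_tD_t\le CL$, which follows from (S1).

We also use a simple moment bound. Suppose that $X_t\ge0$ is determined before step $t$, and that $E(\sum_{t'\ge t}X_{t'}\mid\text{past before }t)\le K$. Expanding the square gives
$$E\Big(\sum_tX_t\Big)^2\le2K\,E\sum_tX_t.\tag{S4}$$
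Each row is chosen $p-1$ times. So for every row $a$, the conditional expectation of $\sum_{t'\ge t}\nu_{t'}(a)$ is at most $p$.

*Step 2: singletons.* Let $w_a=F(\{a\})$, which does not depend on the labels. We have $F_t(\{a\})\le\nu_t(a)\log n+1/r_t$, so (S4) applies with $K=3p\log n$. By (S1),
$$E\sum_aw_a^2\le6pL\log n.$$
Given $\pi$, the sum $\sum_{a\in A_v}w_a$ for a leaf $v$ has mean $k^{-1}\sum_tD_t$ and variance at most $k^{-1}\sum_aw_a^2$. Apply Markov's inequality to the sum of the $k$ squared deviations. On the resulting second event, all leaves satisfy
$$\sum_{a\in A_v}F(\{a\})\le C\big(L/k+\sqrt{L\log n}\big)\le C(L/k+k\log n).\tag{S5}$$

*Step 3: larger blocks.* Always $F_t(A)\le1+\log r_t$. The steps with $r_t<\sqrt L$ therefore contribute at most $CL^{3/4}$ to any $F(A)$. For the rest of this step, consider only those $t$ with $r_t\ge\sqrt L$.

Call a row $a$ *heavy* at step $t$ if $\nu_t(a)>\theta$, where $\theta=L^{-1/4}$. Define
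$$g_t(a)=\nu_t(a)1\{a\text{ heavy}\},\qquad\eta_t=\sum_ag_t(a),\qquad e_t=\nu_t-g_t-U_t.$$
Then $\sum_ae_t(a)=-\eta_t$. We claim that
$$\eta_t\le8D_t/\log L,\qquad\sum_ae_t(a)^2\le2\theta D_t.\tag{S6}$$

To see this, write $y=r_t\nu_t(a)$ for a free row $a$, so that $F_t(\{a\})=\Phi(y)/r_t$. If $a$ is heavy, then $y>L^{1/4}$ and $\Phi(y)\ge y(\log L)/8\ge1$. This gives the first bound, and also $e_t(a)^2=r_t^{-2}\le\theta\Phi(y)/r_t$. If $a$ is not heavy, Taylor's theorem gives $(y-1)^2\le2\max(y,1)\Phi(y)\le2\theta r_t\Phi(y)$. The second bound follows.

Let $A=A_u$ with $1\le|u|\le h$, and put $q=2^{-|u|}$. Given $\pi$, the count $r_tU_t(A)$ is binomial with parameters $(r_t,q)$. Our third event is that $U_t(A)\ge q/2$ for all $u$ and $t$. By Chernoff's bound, it fails with probability at most $2kp\sum_{r\ge\sqrt L}e^{-r/(8k)}$. This is below $\delta/10$ for large $L_0$, because $k\le\log L$.

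For $y\le1/U_t(A)$ we have $\Phi'(y)=\log y\le\log\{1/U_t(A)\}$. Also $\Phi(y)\le(y-1)^2$. Removing the heavy mass first, we obtain on the third event
$$\begin{aligned}F_t(A)&\le g_t(A)\log(2/q)+e_t(A)^2/U_t(A)\\&\le g_t(A)\log(2/q)+4q\eta_t+4q^{-1}\{e_t(A)+q\eta_t\}^2.\end{aligned}\tag{S7}$$

Given $\pi$, the variable $e_t(A)$ has mean $-q\eta_t$ and variance at most $2q\theta D_t$. The last term of (S7), summed over $t$ and over the fewer than $2k$ words, thus has expectation at most $16kL^{3/4}$. The fourth event is that this sum is at most $CkL^{3/4}$.

For the first term, let $w'_a=\sum_tg_t(a)$. By (S1), (S4) and (S6), $E\sum_a(w'_a)^2\le16pL/\log L$. Given $\pi$, the sum $\sum_tg_t(A_u)=\sum_{a\in A_u}w'_a$ has mean $q\sum_t\eta_t$. Its variances add up, over all $u$, to at most $h\sum_a(w'_a)^2$. The fifth event is that all these sums are within $C\sqrt L$ of their means.

On the first event, $\sum_t\eta_t\le CL/\log L$. Summing (S7) over $t$ now gives
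$$F(A_u)\le C\Big\{\frac{|u|+1}{2^{|u|}}\,\frac L{\log L}+kL^{3/4}\Big\}.\tag{S8}$$

*Step 4: conclusion.* In (S3), charge each singleton to its leaf and each block $A_u$ to the parent of $u$. A word is charged for at most two blocks $A_u$. By (S5) and (S8), the right side of (S3) is at most $\sum_{v\in I}b_{|v|}$ for a suitable $C_1$. ∎

### S2 Proof of Theorem 1

Condition on the labels. An index vector $\mathbf i=(i_v)$, with $1\le i_v\le N_{|v|}$, selects one repetition at each word, starting from the root. It thereby selects an arrangement $\pi^{\mathbf i}$. By induction on the tree, $\hat P$ is the average of $1_{\mathcal E}(\pi^{\mathbf i})$ over all $\mathbf i$. Each $\pi^{\mathbf i}$ has law $U$, so $\hat P$ is unbiased.

Let $\mathcal G$ be the set of $\pi\in\mathcal E$ that satisfy (3) for all $I$, and let $\hat P_{\mathcal G}$ be the average of $1_{\mathcal G}(\pi^{\mathbf i})$. By Proposition 1, the mean of $U(\mathcal E\setminus\mathcal G)$ over the labels is at most $\delta P$.

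For two index vectors, let $I$ be the set of words $v$ such that the vectors agree at $v$ and at all its prefixes. The two arrangements share $S_I$, and given $S_I$ they are independent and conditionally uniform. If $I$ is empty, they are independent. Otherwise, by (3), the probability that both lie in $\mathcal G$ is at most $P^2\exp(\sum_{v\in I}b_{|v|})$. The proportion of pairs with a given $I$ is at most $\prod_{v\in I}N_{|v|}^{-1}$. Hence
$$\operatorname{var}(\hat P_{\mathcal G}\mid\text{labels})\le P^2\sum_{m\ge1}4^m(\delta^2/8)^m\le\delta^2P^2.$$
It follows that
$$E|\hat P-P|\le E(\hat P-\hat P_{\mathcal G})+E|\hat P_{\mathcal G}-U(\mathcal G)|+E\{P-U(\mathcal G)\}\le3\delta P.$$

The algorithm performs at most $2k\prod_{j=0}^hN_j$ repetitions. Since $k\le\log L$, formula (2) gives
$$\sum_{j=0}^h\log N_j=O(L/k+k\log n).$$
Every table is supported on at most $(2nB^2+1)^d$ points. Its entries are rationals with a common denominator of $O(k\sum_j\log N_j)$ bits. The time bound follows. ∎

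### S3 Proof of Theorem 2

Take $k$ to be a large constant, and increase $L$ to a constant if necessary so that Theorem 1 applies. Make the random draws of Algorithm 1, but do not form the tables.

Enumerate the indices $i_v$ at all words that are not leaves. By (2), there are $\exp\{O_k(L/\log L+\log n)\}$ choices. Each choice selects $k$ lists of $N=N_h$ vectors, one list per leaf. Let $\mathcal E'$ be the set of index tuples, one index per list, whose vectors sum to a value of $T$ in $\mathcal E$. Then $\hat P$ is the average of $|\mathcal E'|/N^k$ over the choices. It suffices to estimate each $|\mathcal E'|$ without bias and with relative standard deviation at most $\epsilon$. The total error is then at most $2\epsilon P$, and we replace $\epsilon$ by $\epsilon/2$.

The sample covariance matrix is an affine function of $T$. Let $K\subset\mathbb R^d$ be the set where it is positive definite with determinant larger than the observed one. This set is open and convex, and $\pi\in\mathcal E$ exactly when $T(\pi)\notin K$.

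A direction $\xi\in\mathbb R^d$ ranks the vectors $\tau$ of each list by decreasing $\xi^\top\tau$, with ties broken by index. The rankings are constant on each face of the hyperplane arrangement defined by the differences within lists. Such arrangements are a standard tool in convex maximization (Onn and Rothblum, 2004). There are $M\le(kN)^{O(d)}$ faces, and they can be listed in time $(kN\log(nB))^{O(1)}$ for fixed $d$ (Edelsbrunner et al., 1986).

Define a law $Q$ on tuples as follows. Choose a face uniformly. Then, independently in each list, choose rank $\rho$ with probability $1/(\rho H)$, where $H=\sum_{\rho\le N}1/\rho$.

Take a tuple in $\mathcal E'$ with sum $T$. By separation, some $\xi$ satisfies $\xi^\top z<\xi^\top T$ for all $z\in K$. Let $\rho_1,\dots,\rho_k$ be the ranks of the tuple for this $\xi$. Every tuple whose ranks are coordinatewise no larger also lies in $\mathcal E'$. Hence $\prod_g\rho_g\le|\mathcal E'|$, and the tuple has $Q$-probability at least $1/(MH^k|\mathcal E'|)$.

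Under $Q$, the variable $1_{\mathcal E'}/Q$ thus has mean $|\mathcal E'|$ and is at most $MH^k|\mathcal E'|$. An average of $\lceil MH^k/\epsilon^2\rceil$ draws has the required accuracy. The total time is
$$(\log B)^{O(1)}\exp\{CL/k+O_k(L/\log L+\log n)\},$$
with $C$ independent of $k$. Choose $k>2C/\eta$. ∎

### S4 Proof of Theorem 3

We reduce from exact cover, in which one seeks a subfamily of a given family of nonempty sets that partitions the ground set. Let $m$ be the total size of the sets and $N$ the number of exact covers. We may assume that every element lies in some set.

The usual reduction from 3-SAT to this problem has linear size. Its elements are the variables, the clauses and the literal occurrences. For each variable and truth value, one set consists of the variable and the occurrences made false. Each occurrence also forms a singleton, and a pair with its clause. Thus deciding whether $N>0$ is NP-hard, and under the hypothesis it cannot be done in time $2^{o(m)}$.

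*Step 1: a known solution.* Add $m$ new elements, each with two separately indexed copies of its singleton. Then add the whole enlarged ground set $\Omega$ as one more set. The new family has total size $O(m)$ and exactly $1+2^mN$ exact covers.

*Step 2: triples.* Make three points $e^0,e^1,e^2$ for every element $e$. For each set $\{e_i:i\in\mathbb Z_\ell\}$ in the family, create private points $z_i^0,z_i^1,z_i^2$ and the triples
$$(z_i^0,z_i^1,z_i^2),\qquad(z_i^0,e_i^1,z_{i-1}^2),\qquad(e_i^0,z_i^1,e_i^2).$$
The superscript of a point is its *class*.

Each private point lies in two triples. So, for each set, a partition of all points into triples uses either exactly the triples of the first kind, or exactly those of the other two kinds. The second option covers all three copies of the set. Partitions therefore correspond bijectively to exact covers. Let $\mathcal M_0$ correspond to $\{\Omega\}$, and let $f^*$ be a triple of the second kind for $\Omega$. It lies in $\mathcal M_0$ and in no other partition.

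*Step 3: numbers.* Number the triples $1,\dots,m'$ and the points $1,2,\dots$, where $m'=O(m)$. Write $f(s)$ for the class-$s$ point of triple $f$, and put $D=100m'$. Form three lists of $3m'$ positive integers.

- The first contains $\alpha_{f,s}=10f+s$, for each $f$ and $s\in\{0,1,2\}$.
- The second contains, for each point $u$ lying in $\ell_u$ triples, $\ell_u-1$ copies of $Du$ and one *marked* number. The marked number is $Du-1$ for classes 0 and 1, and $Du+2$ for class 2.
- The third contains $\zeta_{f,s}=Df(s)+10f+s$.

Suppose $\zeta_{f,s}$ is a sum of at most one number from each of the first two lists. Comparing multiples of $D$ shows that there is a summand from the second list, belonging to the point $f(s)$. The other summand must be $\alpha_{f,s}$ if that number is unmarked, and $\alpha_{f,\,s+1\bmod3}$ if it is marked.

If all numbers are used exactly once in this way, the three sums for each $f$ are all marked or all unmarked. Each point has one marked number, so the marked triples form a partition. Conversely, each partition gives exactly one such multiset of sums.

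*Step 4: data.* Multiply the three lists by $p$. Put the first in column 1, the second in column 2, and the negative of the third in column $p$. Call these $\mu=9m'$ entries *large*.

Let $K=4p\cdot p!$. Add $\mu K^j$ entries equal to $1$ to each column $j<p$, and $\mu\sum_{j<p}K^j$ entries equal to $-1$ to column $p$. Choose $C_2$ so that there are fewer than $C_2m$ nonzero entries. Take $n=\lceil(C_2m)^{1/\gamma}\rceil$ and fill the columns with zeros. Every arrangement then has a zero row.

We claim that $\hat{\mathbf V}$ is singular exactly when all row sums vanish. One direction is clear. For the other, singularity gives $\mathbf x^\pi\xi=\xi_0\mathbf 1$ with $\xi\ne0$, and the zero row forces $\xi_0=0$.

The rows without large entries have entries in $\{0,\pm1\}$. By Cramer's rule, their common kernel is spanned by integer vectors $\xi'$ with coordinates at most $p!$ in absolute value. At most $\mu$ rows contain large entries. Summing the equations of all the other rows gives
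$$\Big|\sum_{j<p}(\xi'_j-\xi'_p)\,\mu K^j\Big|\le\mu\,p\cdot p!.$$
If some $\xi'_j\ne\xi'_p$, the largest such $j$ makes the left side at least $\mu K/2$, a contradiction. So $\xi$ has equal coordinates, which proves the claim.

Now suppose all row sums vanish. In each row the entries $\pm1$ sum to a multiple of $p$ in $[-1,p-1]$, hence to zero. A row containing them thus has one $1$ and one $-1$. It has no large entry, since its only possible large entries are positive. The large entries therefore form a multiset of sums as in Step 3.

So the singular arrangements realize exactly $1+2^mN$ multisets of rows, one for each partition. These multisets have the same row multiplicities $m_r$, because the rows with large entries are distinct. If $m_{j,y}$ is the multiplicity of the value $y$ in column $j$, each multiset has probability
$$Q_0=\frac{n!}{\prod_rm_r!}\prod_{j=1}^p\frac{\prod_ym_{j,y}!}{n!}\ge n^{-C_2m}.$$
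This number is computable in polynomial time. Let the observed matrix $\mathbf x$ realize $\mathcal M_0$. For any statistic maximized exactly at the singular matrices, the p-value is
$$P=Q_0(1+2^mN).\tag{S9}$$

*Step 5: making $\hat\psi<1$.* Let $\Delta(\mathbf x)=\det(n\mathbf x^\top\mathbf x-\mathbf x^\top\mathbf 1\mathbf 1^\top\mathbf x)$. Across arrangements this is a fixed positive multiple of $\det\hat{\mathbf V}$. For integer data it is a nonnegative integer.

Add $1/M$ to the entry $p\alpha_{f^*,0}$ and subtract $1/M$ from the entry $-p\zeta_{f^*,0}$. Each of these values occurs once in its column. The function $\Delta$ is a polynomial of degree $2p$, and the entries are $O(n^2)$. So an integer $M=n^{O(1)}$ ensures that $\Delta$ changes by less than $1/2$ for every arrangement. There are three cases.

- Arrangements that were nonsingular now have $\Delta>1/2$.
- For a partition other than $\mathcal M_0$, the two changed entries share a row. All row sums remain zero, so $\Delta=0$.
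- For $\mathcal M_0$, the two changed entries lie in different rows. The zero row and the rows made of $1$ and $-1$ allow no linear relation other than zero row sums, and that relation now fails. These arrangements share one value of $\Delta$, in $(0,1/2)$.

Hence the observed $\hat\psi$ is less than 1, and (S9) still holds for $\hat\psi$. Multiplying by $M$ restores integer entries, with $B\le n^C$.

The diagonal entries of the matrix defining $\Delta$ are at least 1 before this rescaling, so the observed $\det\hat{\mathbf V}$ is below $1/2$. Thus the observed $\sigma_0Z$ is at most $-(2/p)\log2-\delta_0$, while every arrangement has $\sigma_0Z\le-\delta_0$. Since $\delta_0\to0$, the p-value of $|Z|$ also equals (S9) for large $n$.

Finally, $P=Q_0$ if $N=0$, and $P>2^mQ_0$ otherwise. An approximation within a factor $2^{m/2}$ therefore decides exact cover. As $m\asymp n^\gamma$ and $P\ge n^{-C_2m}$, all assertions follow. ∎
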